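\documentclass[11pt]{article}
\usepackage{fullpage,times,microtype}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hL}{\hat{L}}
\newcommand{\uL}{\underline{\hat{L}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Best-of-Both-Worlds Analysis of\\
Follow-the-Perturbed-Leader with Surrogate Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

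\begin{abstract}
Follow-the-perturbed-leader (FTPL) selects arms in bandit problems without computing their selection probabilities.
Lee, Honda, Ito and Kim (2026) showed that, with learning rates built from surrogates of these probabilities, it has a best-of-both-worlds guarantee for Pareto perturbations of every shape $\alpha>1$.
Their proof divides the rounds according to several events and imports technical estimates from a series of earlier papers.
We give a short and self-contained proof for the same policy.
Its central quantity is the probability that the empirically best arm is not played, which bounds both the surrogates and the stability term of that arm.
The outcome is a single inequality: the regret over $T$ rounds with $K$ arms is $\gO\big(\frac{\alpha^2}{\alpha-1}\sqrt{KN\log(eT/N)}\big)$, where $N$ is the expected number of plays of suboptimal arms.
The adversarial bound and the bound under self-bounding constraints follow at once, with the original dependence on all parameters and without a burn-in period.
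\end{abstract}

\section{Introduction}
In the multi-armed bandit problem, an agent plays one of $K$ arms in each of $T$ rounds and sees only the loss of the played arm.
The attainable regret is logarithmic in $T$ when the losses are i.i.d.~\citep{lai1985}, and of order $\sqrt{KT}$ when an adversary chooses them~\citep{auer2002}.
A policy that attains both rates without being told the regime is said to have a Best-of-Both-Worlds (BOBW) guarantee~\citep{bubeck2012}.

Most such policies are instances of Follow-the-Regularized-Leader (FTRL), analyzed by the self-bounding technique~\citep{zimmert2021}.
Their learning rates can be tuned by stability-penalty matching (SPM), which uses the arm-selection probabilities that FTRL computes in each round~\citep{ito2024}.
Follow-the-Perturbed-Leader (FTPL) needs no convex optimization~\citep{kalai2005}, and it has BOBW guarantees for Fr\'echet-type perturbations of shape $\alpha=2$~\citep{honda2023,lee2024}.
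\citet[Theorem~4]{lee2026} reached every shape $\alpha>1$ for Pareto perturbations by running SPM on computable surrogates of the probabilities, a device used earlier by \citet{kim2025}.
Later work treats other FTPL policies, for graph feedback~\citep{leeyoo2026} and for matroid semi-bandits~\citep{chenhonda2026}.

We know of no proof of the theorem of \citet{lee2026} other than the original one, which is long for four reasons.
The stability term of a typical arm is bounded through a reduction to an extremal loss vector and estimates of incomplete Beta functions.
The stability term of the empirically best arm, which we call the \emph{leader}, needs an event on the cumulative losses, a threshold on the loss estimate, and separate arguments for $\alpha<2$ and $\alpha\ge2$, the latter with a burn-in of $\gO(\alpha^2K^2\log^2(\alpha K))$ rounds.
A second event is needed to compare the surrogates with the true probabilities.
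Finally, the sum over rounds rests on a lemma of \citet{ito2024}, with one bound for each regime.

\paragraph{Contribution.}
We prove the same theorem for the same policy, using no lemma from earlier work.
Let $\eps_t$ be the probability that the leader is not played in round $t$.
The four steps above are replaced by the following observations.
\begin{itemize}
\item For an arm other than the leader, the stability bound follows by writing its selection probability as an integral in two ways.
\item The leader is resampled more than once only with probability $\eps_t$. If it is resampled just once, the other arms gain only a small multiple of their total probability $\eps_t$. Hence its stability term is proportional to $\eps_t$.
\item The surrogate of the arm of rank $\sigma\geq 2$ is always at most $3\eps_t/(\sigma-1)$, so surrogates and probabilities need not be compared arm by arm.
\item Sorting the rounds into three ranges of the learning rate gives one bound that serves both regimes.
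\end{itemize}
The proofs use only calculus and the inequalities of Jensen, Cauchy--Schwarz and Bonferroni.

\section{Preliminaries}
This section fixes the setting and recalls the policy of \citet[Algorithm~1]{lee2026}.

\subsection{Problem formulation}
Let $K\ge2$.
In round $t$, the environment chooses $\ell_t\in[0,1]^K$, possibly depending on the past, and the agent plays $i_t\in[K]$ and observes $\ell_{t,i_t}$.
We write $\E_t$ for the expectation given the past and $\ell_t$, and $w_t$ for the conditional law of $i_t$.
For $i^*\in\argmin_i\E[\sum_{t=1}^T\ell_{t,i}]$, the pseudo-regret and the expected number of suboptimal plays are
\[
\Reg(T)=\E\Big[\sum_{t=1}^T\big(\inp{\ell_t}{w_t}-\ell_{t,i^*}\big)\Big],
\qquad
N=\E\Big[\sum_{t=1}^T(1-w_{t,i^*})\Big].
\]
The adversarial regime makes no further assumption.
A $(\Delta,C,T)$ self-bounding constraint~\citep{zimmert2021} is the inequality $\Reg(T)\ge\E[\sum_{t=1}^T\Delta_{i_t}]-C$, where $C\ge0$, all $\Delta_i\ge0$, and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i>0$.
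It covers stochastic losses, with or without corruption.

\subsection{Follow-the-Perturbed-Leader}
Fix $\alpha>1$ and put $\gamma=1/\alpha$.
Throughout, $r_1,\dots,r_K\geq 0$ are i.i.d.\ shifted Pareto variables with tail function $S(y)=(1+\max(y,0))^{-\alpha}$, distribution function $F=1-S$, and density $f(y)=\alpha(1+y)^{-\alpha-1}$ on $[0,\infty)$.
For $\lambda\in\mathbb R^K$, say that arm $i$ \emph{wins} if it maximizes $r_i-\lambda_i$.
This has probability
\begin{equation}\label{eq:phi}
\phi_i(\lambda)=\Pr[r_i>Y_i]=\E[S(Y_i)],
\qquad\text{where } Y_i=\lambda_i+\max_{k\ne i}(r_k-\lambda_k).
\end{equation}
We will use two properties of the tail: the variables $U_i=S(r_i)$ are independent and uniform on $(0,1)$, and
\begin{equation}\label{eq:tail}
S(x+y)\ge S(x)S(y)\qquad\text{for } x,y\ge0 .
\end{equation}

Let $\hL_t=\sum_{s<t}\hl_s$ be the cumulative loss estimate and $\uL_{t,i}=\hL_{t,i}-\min_k\hL_{t,k}$.
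Let $\sigma_{t,i}$ be the rank of $\hL_{t,i}$ in increasing order, with ties broken arbitrarily.
The leader $j_t$ is the arm of rank one.
Given a learning rate $\eta_t=1/\beta_t$, FTPL draws fresh perturbations and plays the winner for $\lambda=\eta_t\uL_t$.
Thus $w_t=\phi(\eta_t\uL_t)=\phi(\eta_t\hL_t)$, and we set
\[
\eps_t=1-w_{t,j_t}.
\]

Losses are estimated by the conditional version~\citep{chen2025} of geometric resampling~\citep{neu2016}.
Arm $i$ can win only on the event
\[
\gA_{t,i}=\Big\{r_i\ge\eta_t\uL_{t,i},\ \ r_i=\max_{k:\,\sigma_{t,k}\le\sigma_{t,i}}r_k\Big\},
\qquad
a_{t,i}:=\Pr[\gA_{t,i}]=\frac{1-F^{\sigma_{t,i}}(\eta_t\uL_{t,i})}{\sigma_{t,i}}.
\]
After playing $i_t=i$, the policy draws perturbations conditioned on $\gA_{t,i}$ until $i$ wins again or the number of draws reaches a budget $G_t$.
With $M_t$ the number of draws, it sets
\[
\hl_t=\frac{M_t\,\ell_{t,i}}{a_{t,i}}\,e_i .
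\]
Hence $M_t=\min(M,\max(1,\lceil G_t\rceil))$, where $M\in\{1,2,\dots\}$ is geometric with success probability $w_{t,i}/a_{t,i}$.
The budget is $G_t=2\log t$ if $\alpha<2$, $i_t=j_t$ and $\sum_{k\ne j_t}S(\eta_t\uL_{t,k})<1/2$.
Otherwise it is $G_t=K\log t$.

\subsection{Stability-penalty matching with the surrogate probability}
The surrogate probabilities are
\[
p_{t,i}=\min\big(S(\eta_t\uL_{t,i}),\,1/\sigma_{t,i}\big),
\qquad
q_{t,i}=\min\big(S(\eta_{t-1}\uL_{t,i}),\,1/\sigma_{t,i}\big).
\]
The two conditions in $\gA_{t,i}$ have probabilities $S(\eta_t\uL_{t,i})$ and $1/\sigma_{t,i}$, so that
\begin{equation}\label{eq:wap}
w_{t,i}\le a_{t,i}\le p_{t,i}.
\end{equation}
At the end of round $t$, the policy computes
\[
z_t=\alpha\sum_{i\ne j_{t+1}}q_{t+1,i}^{\gamma},
\qquad
h_t=\frac1{1-\gamma}\sum_{i\ne j_{t+1}}q_{t+1,i}^{1-\gamma},
\]
and updates
\begin{equation}\label{eq:lr}
\beta_{t+1}=
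\begin{cases}
\min\big(2^{\gamma}\beta_t,\ \beta_t+\frac{z_t}{\beta_th_t}\big),&\text{if }\alpha\ge2,\\[2pt]
\beta_t+\max\big(\frac{z_t}{\beta_th_t},\ \frac{\theta}{t}\big),&\text{if }\alpha\in(1,2),
\end{cases}
\qquad\text{with }\beta_1\ge2\alpha K^{\frac12-\gamma}.
\end{equation}
Here $\theta=4/(2^\gamma-1)\in(4,10)$ for $\alpha<2$, and we put $\theta=0$ for $\alpha\ge2$.
We abbreviate
\[
\delta_t=\beta_{t+1}-\beta_t,\quad
\rho_t=\frac{\beta_{t+1}}{\beta_t},\quad
\kappa=\frac{\alpha^2}{\alpha-1}=\frac{1}{\gamma(1-\gamma)},\quad
b=K^{\frac12-\gamma},\quad
Z=\kappa K^{1-\gamma},\quad
H=\kappa K^{\gamma}.
\]
Note that $\kappa\ge4$ and $Z/b=Hb=\kappa\sqrt K$.
Since $1\le(1+\eta_tx)/(1+\eta_{t+1}x)\le\rho_t$ for $x\ge0$, we also have
\begin{equation}\label{eq:pq}
q_{t+1,i}\le p_{t+1,i}\le\rho_t^{\alpha}\,q_{t+1,i}.
\end{equation}

\section{Regret analysis of FTPL in multi-armed bandits}
This section presents the five lemmas of the analysis and the theorem that they imply.
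The lemmas are proved in Appendix~\ref{app:lemmas} and the theorem in Appendix~\ref{app:theorem}.

\subsection{The probability of not playing the leader}
A surrogate can be much larger than the probability it stands for.
For example, when all estimates are equal, $p_{t,i}=1/\sigma_{t,i}$ while $w_{t,i}=1/K$.
For this reason \citet{lee2026} compare the two only on an event where the leader is well ahead.
The comparison with $\eps_t$ holds without restriction.

\begin{lemma}\label{lem:surrogate}
For all $t$ and $i\ne j_t$, we have $p_{t,i}\le3\eps_t/(\sigma_{t,i}-1)$.
Moreover,
\[
z_t\le Z,\qquad h_t\le H,\qquad h_tz_t\le3\kappa^2K\eps_{t+1}.
\]
\end{lemma}

The same quantity controls the stability term of the leader, which we show to be at most $10\alpha\eta_t\eps_t$.
This is why the leader is absent from the sum in the next lemma.

\begin{lemma}\label{lem:stability}
If $\beta_t\ge\alpha$, then
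\[
\E_t\big[\inp{\hl_t}{w_t-\phi(\eta_t\hL_{t+1})}\big]\le18\,\alpha\eta_t\sum_{i\ne j_t}p_{t,i}^{\gamma}.
\]
\end{lemma}

For the other arms, bounds of this form are due to \citet{honda2023} and \citet{lee2024}, and only our derivation is different.
For the leader, we combine the hazard-rate idea of \citet{abernethy2015} with the memorylessness of the number of resampling steps.
The proof does not use the budget $G_t$ or the growth of $\beta_t$.

\subsection{Regret decomposition}
The update (\ref{eq:lr}) meets the condition of Lemma~\ref{lem:stability} from the second round on.

\begin{lemma}\label{lem:lr}
We have $\beta_2\le2\beta_1+\theta$.
For $t\ge2$, we have $\beta_t\ge\alpha$, $\rho_t\le2$ and $\rho_t^{\alpha-1}\le2$.
\end{lemma}

We can now apply the usual split of the regret into stability and penalty terms~\citep{kalai2005,abernethy2015,honda2023,kim2025}.
The bias caused by the budget is handled by the argument of \citet{lee2026}, which builds on \citet{neu2016} and \citet{chen2025}.
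Both steps are proved in full in the appendix.

\begin{lemma}\label{lem:decomposition}
For all $T\geq 1$,
\[
\Reg(T)\le20\,\E\Big[\sum_{t=1}^{T-1}\frac{z_t}{\beta_t}\Big]+2\gamma\beta_1H+21H\log(eT).
\]
\end{lemma}

\subsection{One bound for both regimes}
The remaining sum is bounded by the next lemma, which takes the place of Lemmas~9 and~10 of \citet{ito2024}.
Its free parameter will be set to $n=N$.

\begin{lemma}\label{lem:spm}
For every real $n\in(0,T]$,
\[
\sum_{t=1}^{T-1}\frac{z_t}{\beta_t}\le\kappa\sqrt K\,(2+3\sqrt n)+\sqrt{2\log\frac{2T}{n}\sum_{t=1}^{T-1}h_tz_t}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $\kappa=\alpha^2/(\alpha-1)$ and $\beta_1=2\alpha K^{\frac12-\frac1\alpha}$.
For every environment and every $T\geq 1$, the policy satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le230\,\kappa\sqrt{KN\log\frac{eT}{N}}.
\end{equation}
In particular, in the adversarial regime,
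\[
\Reg(T)\le230\,\frac{\alpha^2}{\alpha-1}\sqrt{KT}.
\]
Under a $(\Delta,C,T)$ self-bounding constraint with $T\ge2$,
\[
\Reg(T)\le\gO\Big(\omega(\Delta)\log T+\sqrt{C\omega(\Delta)\log T}\Big),
\qquad\text{where }\ \omega(\Delta)=\frac{\alpha^4}{(\alpha-1)^2}\frac{K}{\Delta_{\min}}
\]
and the implied constant is absolute.
\end{theorem}

The last two bounds are those of \citet[Theorem~4]{lee2026}.
The additive term $c(\alpha,K)$ in their statement is needed only for $T=1$, where the regret is at most one.
We have not optimized the constant $230$.

\begin{remark}
The value of $\beta_1$ in Theorem~\ref{thm:main} is the one used in the proofs of \citet{lee2026}.
All five lemmas hold for any larger value.
The proof then gives each of the three bounds with an extra term $\gO(\gamma\beta_1H)$, which does not depend on $T$ and is $\gO(\kappa\sqrt K)$ whenever $\beta_1=\gO(\alpha b)$.
Some dependence on $\beta_1$ is unavoidable, since the policy tends to uniform play as $\beta_1\to\infty$.
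\end{remark}

Keeping $\log(T/N)$ in place of $\log T$ is an idea from the refined corruption bounds for FTRL~\citep{masoudian2021,ito2021}.
\citet{leeyoo2026} obtain a refinement of that type for their FTPL policy for graph bandits, whose parameters also involve a truncated sum of the tails $S(\eta_{t-1}\uL_{t,i})$ that is akin to $\eps_t$.
Here the purpose of the refinement is economy, since it makes a separate adversarial analysis unnecessary.

\section{Conclusion and future work}
We derived the BOBW guarantee of FTPL with surrogate-based learning rates from one inequality, by measuring the surrogates and the stability of the leader against the probability of not playing the leader.
Like the original proof, ours gives $K/\Delta_{\min}$ rather than $\sum_{i\ne i^*}1/\Delta_i$ at $\alpha=2$.
We have not treated the application to bandits with expert advice in \citet[Section~4]{lee2026}, which concerns a different policy.
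There, several coordinates of the estimate change in one round, and it would be interesting to adapt the argument for the leader to such feedback.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2015)]{abernethy2015}
J.~Abernethy, C.~Lee, and A.~Tewari.
Fighting bandits with a new kind of smoothness.
In \emph{NeurIPS}, 2015.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bubeck and Slivkins(2012)]{bubeck2012}
S.~Bubeck and A.~Slivkins.
The best of both worlds: Stochastic and adversarial bandits.
In \emph{COLT}, 2012.

\bibitem[Chen and Honda(2026)]{chenhonda2026}
B.~Chen and J.~Honda.
A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems.
arXiv:2611.30104, 2026.

\bibitem[Chen et~al.(2025)]{chen2025}
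B.~Chen, J.~Lee, and J.~Honda.
Geometric resampling in nearly linear time for follow-the-perturbed-leader with best-of-both-worlds guarantee in bandit problems.
In \emph{ICML}, PMLR 267:8403--8426, 2025.

\bibitem[Honda et~al.(2023)]{honda2023}
J.~Honda, S.~Ito, and T.~Tsuchiya.
Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems.
In \emph{ALT}, 2023.

\bibitem[Ito(2021)]{ito2021}
S.~Ito.
On optimal robustness to adversarial corruption in online decision problems.
In \emph{NeurIPS}, 2021.

\bibitem[Ito et~al.(2024)]{ito2024}
S.~Ito, T.~Tsuchiya, and J.~Honda.
Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds.
In \emph{COLT}, 2024.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

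\bibitem[Kim et~al.(2025)]{kim2025}
C.~Kim, J.~Lee, and M.~Oh.
Follow-the-perturbed-leader for decoupled bandits: Best-of-both-worlds and practicality.
arXiv:2510.12152, 2025.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Lee and Yoo(2026)]{leeyoo2026}
J.~Lee and H.~Yoo.
Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits.
arXiv:2611.04307, 2026.

\bibitem[Lee et~al.(2024)]{lee2024}
J.~Lee, J.~Honda, S.~Ito, and M.~Oh.
Follow-the-perturbed-leader with Fr\'echet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds.
In \emph{COLT}, 2024.

\bibitem[Lee et~al.(2026)]{lee2026}
J.~Lee, J.~Honda, S.~Ito, and C.~Kim.
Adaptive learning rates with surrogate probability for follow-the-perturbed-leader.
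arXiv:2606.06043, 2026.

\bibitem[Masoudian and Seldin(2021)]{masoudian2021}
S.~Masoudian and Y.~Seldin.
Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions.
In \emph{COLT}, 2021.

\bibitem[Neu and Bart\'ok(2016)]{neu2016}
G.~Neu and G.~Bart\'ok.
Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits.
\emph{Journal of Machine Learning Research}, 17(154):1--21, 2016.

\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\end{thebibliography}

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}
When an argument concerns a single round, we drop the index $t$ and write $\lambda=\eta_t\uL_t$.
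Then $\lambda\ge0$ and $\lambda_j=0$ for the leader $j$.

\subsection{Proof of Lemma~\ref{lem:surrogate}}
Let $m=\sigma_i-1$.
For each of the $m$ arms $k$ with $2\le\sigma_k\le\sigma_i$, consider the event $B_k=\{U_k<p_iU_j\}$.
We have $p_i\le S(\lambda_i)\le S(\lambda_k)$, so on $B_k$ the inequality (\ref{eq:tail}) gives
\[
S(r_k)<S(\lambda_k)S(r_j)\le S(\lambda_k+r_j).
\]
Thus $r_k-\lambda_k>r_j$, and the leader does not win.
Each $B_k$ has probability $p_i/2$, and the intersection of any two has probability $p_i^2/3$.
Since $mp_i\le1$, Bonferroni's inequality yields the first claim:
\[
\eps\ge\frac{mp_i}{2}-\binom m2\frac{p_i^2}{3}\ge\frac{mp_i}{3}.
\]

Now let $x=\min(1,3\eps_{t+1})$.
By the first claim and (\ref{eq:pq}), we have $q_{t+1,i}\le x/(\sigma_{t+1,i}-1)$ for $i\ne j_{t+1}$.
Since $\sum_{m=1}^{K-1}m^{-s}\le K^{1-s}/(1-s)$ for $s\in(0,1)$, we obtain $z_t\le Zx^{\gamma}$ and $h_t\le Hx^{1-\gamma}$.
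The remaining claims follow, as $ZH=\kappa^2K$.
\qed

\subsection{Proof of Lemma~\ref{lem:stability}}
For $x\ge0$, let $d_i(x)=w_i-\phi_i(\lambda+xe_i)$.
At most one coordinate of $\hl$ is nonzero, so the quantity to be bounded is $\sum_i\E_t[\hl_i\,d_i(\eta\hl_i)]$.
Recall that a geometric variable with success probability $s$ has second moment at most $2/s^2$.
Hence $\E_t[\hl_i^2]\le w_i\cdot 2/w_i^2=2/w_i$.

\paragraph{Arms other than the leader.}
Let $i\ne j$.
Then $Y_i\ge\lambda_i+r_j$, so $Y_i$ is supported on $[\lambda_i,\infty)$.
On this interval, over which all integrals below are taken, its distribution function is $Q(y)=\prod_{k\ne i}F(y-\lambda_i+\lambda_k)$.
Differentiate the product and keep the $\sigma_i-1$ terms with $\sigma_k<\sigma_i$.
Since $f$ is decreasing and $F\le1$, this gives $Q'\ge(\sigma_i-1)fQ$.
Conditioning in (\ref{eq:phi}) once on $r_i$ and once on $Y_i$, we get
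\[
w_i=\int fQ=\int SQ'\ge(\sigma_i-1)\int SfQ .
\]
Therefore the mean of $S$ under the probability density $fQ/w_i$ is at most $\min(S(\lambda_i),1/(\sigma_i-1))\le2p_i$.
By convexity, $f(y)-f(y+x)\le-xf'(y)=(\alpha+1)xS(y)^\gamma f(y)$.
Jensen's inequality now gives
\[
d_i(x)=\int\big(f(y)-f(y+x)\big)Q(y)\,dy
\le(\alpha+1)x\int S^\gamma fQ
\le(\alpha+1)x\,w_i(2p_i)^\gamma
\le4\alpha x\,w_ip_i^\gamma .
\]
It follows that $\E_t[\hl_i\,d_i(\eta\hl_i)]\le8\alpha\eta p_i^\gamma$.

\paragraph{The leader.}
The function $\log S$ is $\alpha$-Lipschitz on $\mathbb R$, and adding $x$ to $\lambda_j$ moves every $Y_k$ by at most $x$.
By (\ref{eq:phi}), it changes every $\phi_k$ by a factor in $[e^{-\alpha x},e^{\alpha x}]$.
Now $d_j(x)$ is both the probability lost by the leader and the probability gained by the other arms.
Hence
\begin{equation}\label{eq:leader}
d_j(x)\le\alpha x\,w_j
\qquad\text{and}\qquad
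d_j(x)\le(e^{\alpha x}-1)\,\eps .
\end{equation}
Since $a_j=1$, given $i_t=j$ we have $\hl_j\le M$, where $M$ is geometric with success probability $w_j=1-\eps$.
By memorylessness,
\[
\E\big[M^2\I[M\ge2]\big]=\eps\,\E[(1+M)^2]\le4\eps\,\E[M^2]\le8\eps/w_j^2 .
\]
We use the first bound of (\ref{eq:leader}) when $M\ge2$ and the second when $M=1$.
As $\alpha\eta\le1$ implies $e^{\alpha\eta}-1\le2\alpha\eta$, we obtain
\[
\E_t[\hl_j\,d_j(\eta\hl_j)]\le w_j\Big(\alpha\eta w_j\cdot\frac{8\eps}{w_j^2}+2\alpha\eta\eps\Big)\le10\alpha\eta\eps .
\]
Finally, $\eps=\sum_{i\ne j}w_i\le\sum_{i\ne j}p_i^\gamma$ by (\ref{eq:wap}).
Adding the bounds for all arms proves the lemma.
\qed

\subsection{Proof of Lemma~\ref{lem:lr}}
For $\alpha\ge2$, all claims follow from $\beta_1\ge2\alpha$ and $1\le\rho_t\le2^\gamma$.
Let $\alpha<2$.
Then $\gamma>1-\gamma$, so $z_t\le h_t$.
For $t\ge2$, we have $\beta_t\ge\theta>4$ and $\delta_t\le\max(1/\beta_t,\theta/t)\le\beta_t$, which gives $\rho_t^{\alpha-1}\le\rho_t\le2$.

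For the bound on $\beta_2$, it suffices to show $z_1/h_1\le\beta_1^2$.
If $K=2$, this holds because $\beta_1\ge1$.
If $K\ge3$, note that $\hL_2$ has at most one nonzero coordinate.
So at least $K-2\ge K/3$ arms $i\ne j_2$ have $q_{2,i}=1/\sigma_{2,i}\ge1/K$.
Hence $h_1\ge H/(3\alpha)$ and $z_1/h_1\le3\alpha Z/H=3\alpha b^2\le\beta_1^2$.
\qed

\subsection{Proof of Lemma~\ref{lem:decomposition}}
The case $T=1$ is trivial, so let $T\ge2$.

\paragraph{Bias.}
Fix a round $t\ge2$ and an arm $i$.
Let $s=w_i/a_i$, and let $G$ be the budget used when $i_t=i$.
The mean of a truncated geometric variable gives $\E_t[\hl_i]=\ell_i\big(1-(1-s)^{\lceil G\rceil}\big)$.
Since $Y_i\le\lambda_i+\max_{k\ne i}r_k$, we get from (\ref{eq:phi})--(\ref{eq:wap}) that
\[
w_i\ge S(\lambda_i)\,\E\Big[\min_{k\ne i}U_k\Big]=\frac{S(\lambda_i)}{K}\ge\frac{a_i}{K}.
\]
Thus $s\ge1/K$.
When the budget $2\log t$ applies, (\ref{eq:wap}) gives $s=w_j>1/2$.
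In both cases $sG\ge\log t$, and so
\begin{equation}\label{eq:bias}
\ell_{t,i}-1/t\le\E_t[\hl_{t,i}]\le\ell_{t,i}.
\end{equation}

\paragraph{Penalty.}
Let $\mu=\E[r_1]$ and $\Phi(\beta,L)=\E_r[\max_i\{\beta(r_i-\mu)-L_i\}]$, where $\E_r$ averages over the perturbations only.
The maximizing index $I(\beta,L)$ has law $\phi(L/\beta)$.
Bounding a maximum from below by its value at $I(\beta_t,\hL_{t+1})$ in the first line, and at $I=I(\beta_{t+1},\hL_{t+1})$ in the second, we get
\begin{align*}
\Phi(\beta_t,\hL_t)&\ge\Phi(\beta_t,\hL_{t+1})+\inp{\hl_t}{\phi(\eta_t\hL_{t+1})},\\
\Phi(\beta_t,\hL_{t+1})&\ge\Phi(\beta_{t+1},\hL_{t+1})-\delta_t\,\E_r[r_I-\mu].
\end{align*}
Since $r_i\le U_i^{-\gamma}$ and $u^{-\gamma}$ is decreasing, every event $B$ satisfies
\begin{equation}\label{eq:rearrange}
\E_r\big[r_i\I[B]\big]\le\int_0^{\Pr[B]}u^{-\gamma}\,du=\frac{\Pr[B]^{1-\gamma}}{1-\gamma}.
\end{equation}
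The event $\{I=j_{t+1}\}$ contributes at most $\mu$ to $\E_r[r_I]$.
Hence, by (\ref{eq:rearrange}), (\ref{eq:wap}), (\ref{eq:pq}) and Lemma~\ref{lem:lr},
\[
\E_r[r_I-\mu]\le\sum_{i\ne j_{t+1}}\frac{w_{t+1,i}^{1-\gamma}}{1-\gamma}\le\rho_t^{\alpha-1}h_t\le2h_t
\qquad\text{for }t\ge2 .
\]
Applying (\ref{eq:rearrange}) to the $K$ events $\{r_i=\max_kr_k\}$ gives $\E_r[\max_ir_i]\le K^\gamma/(1-\gamma)=\gamma H$, so $\Phi(\beta_2,\hL_2)\le\gamma\beta_2H$.
Also, $\Phi(\beta_T,\hL_{T+1})\ge-\hL_{T+1,i^*}$.
Telescoping now yields
\begin{equation}\label{eq:penalty}
\sum_{t=2}^T\inp{\hl_t}{\phi(\eta_t\hL_{t+1})}-\hL_{T+1,i^*}\le\gamma\beta_2H+2\sum_{t=2}^{T-1}\delta_th_t .
\end{equation}

\paragraph{Combining the terms.}
The loss in the first round is at most one, so (\ref{eq:bias}) gives
\[
\Reg(T)\le\log(eT)+\E\Big[\sum_{t=2}^T\inp{\hl_t}{w_t}-\hL_{T+1,i^*}\Big].
\]
For $t\ge2$, Lemma~\ref{lem:stability} applies, and its right-hand side is at most $18z_{t-1}/\beta_{t-1}$ by (\ref{eq:pq}).
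Together with (\ref{eq:penalty}), this gives
\[
\Reg(T)\le\log(eT)+\E\Big[18\sum_{t=1}^{T-1}\frac{z_t}{\beta_t}+\gamma\beta_2H+2\sum_{t=2}^{T-1}\delta_th_t\Big].
\]
By (\ref{eq:lr}), we have $\delta_th_t\le z_t/\beta_t+\theta H/t$.
The lemma follows from $\beta_2\le2\beta_1+\theta$, $\theta<10$ and $H\ge1$.
\qed

\subsection{Proof of Lemma~\ref{lem:spm}}
Call round $t$ \emph{capped} if $\alpha\ge2$ and $\beta_{t+1}=2^\gamma\beta_t$.
Along the capped rounds $\beta_t$ grows geometrically, and $1-2^{-\gamma}\ge\gamma/2$.
So these rounds and the first round together contribute at most
\[
\frac Z{\beta_1}\Big(1+\sum_{k\ge0}2^{-k\gamma}\Big)\le\frac{Z(1+2\alpha)}{2\alpha b}\le2\kappa\sqrt K .
\]
Every other round satisfies $z_t/\beta_t\le h_t\delta_t$ by (\ref{eq:lr}) and $\beta_{t+1}\le2\beta_t$ by Lemma~\ref{lem:lr}.
We sort these rounds into three groups, and use that the intervals $[\beta_t,\beta_{t+1})$ are disjoint.
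\begin{itemize}
\item Rounds with $\beta_t\le b\sqrt n$ contribute at most $H\sum\delta_t\le2Hb\sqrt n=2\kappa\sqrt{Kn}$.
\item Rounds with $\beta_t>bT/\sqrt n$ contribute at most $Z\sqrt n/b=\kappa\sqrt{Kn}$.
\item In the remaining rounds, $z_t/\beta_t\le\sqrt{h_tz_t}\sqrt{\delta_t/\beta_t}$, and
\[
\sum\frac{\delta_t}{\beta_t}\le2\sum\frac{\delta_t}{\beta_{t+1}}\le2\int_{b\sqrt n}^{2bT/\sqrt n}\frac{d\beta}{\beta}=2\log\frac{2T}{n}.
\]
By the Cauchy--Schwarz inequality, they contribute at most the last term of the lemma.\qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\subsection{The bound in terms of suboptimal plays}
The first arm is played uniformly at random, so $1/2\le N\le T$.
Let $\Lambda=\log(eT/N)\ge1$.
Since losses lie in $[0,1]$, we have $\Reg(T)\le N$, which gives (\ref{eq:main}) if $N\le\kappa^2K\Lambda$.
Assume from now on that $N>\kappa^2K\Lambda$.

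If an arm wins, then the leader wins once their two perturbations are exchanged.
Hence $w_{t,j_t}\ge w_{t,i^*}$ and $\E[\sum_{t=1}^T\eps_t]\le N$.
Lemma~\ref{lem:spm} with $n=N$, Lemma~\ref{lem:surrogate} and Jensen's inequality give
\[
\E\Big[\sum_{t=1}^{T-1}\frac{z_t}{\beta_t}\Big]\le\kappa\sqrt K\big(2+3\sqrt N+\sqrt{6N\Lambda}\big)\le8\kappa\sqrt{KN\Lambda}.
\]
The other two terms of Lemma~\ref{lem:decomposition} are $2\gamma\beta_1H=4\kappa\sqrt K$ and $21\kappa K^\gamma\log(eT)$.
Using $\log K\le K^{1-\gamma}/(1-\gamma)$, $\log y\le\sqrt y$ and the assumption on $N$, we have
\[
K^\gamma\log(eT)=K^\gamma\Big(\log K+\log\frac NK+\Lambda\Big)\le\kappa K+\sqrt{KN}+K\Lambda\le3\sqrt{KN\Lambda}.
\]
Therefore $\Reg(T)\le(160+4+63)\,\kappa\sqrt{KN\Lambda}$, which proves (\ref{eq:main}).

\subsection{The two regimes}
In the adversarial regime, the bound follows from (\ref{eq:main}) and $\log(eT/N)\le T/N$.

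Under a self-bounding constraint, we have $N\le(\Reg(T)+C)/\Delta_{\min}$ and $\Lambda\le\log(2eT)$.
With $A=230^2\,\omega(\Delta)\log(2eT)$, the bound (\ref{eq:main}) gives $\Reg(T)\le\sqrt{A(\Reg(T)+C)}$.
Solving this inequality yields $\Reg(T)\le A+\sqrt{AC}$.
Since $\log(2eT)\le4\log T$ for $T\ge2$, the proof is complete.
\qed

\end{document}
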